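# Blind Working Sets for Linearly Constrained Coordinate Gradient Descent: An $n\log_2 n$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** The coordinate gradient descent method of Tseng and Yun reads all $n$ partial derivatives in order to find a small working set that attains a fraction of order $1/n$ of the predicted descent. We ask whether a working set drawn *blindly*, before any derivative is seen, can do the same in expectation, and how large it must be. For the constraints of support vector machine (SVM) training, we show that a uniformly random set whose size follows the ideal soliton distribution attains the fraction $(\ln 2)/n$, although its mean size is only $\ln n+O(1)$. It thus uses $n\log_2 n+O(n)$ partial derivatives per unit of predicted descent. We prove that no blind rule does better, up to the $O(n)$ term. Greedy pairs and random pairs use order $n^2$, and blind sets of any fixed size use $\Omega(n^{3/2})$. For $m$ general linear constraints with circuit imbalance $\kappa$, the same distribution attains a fraction of order $1/(m\kappa^2n)$, and the factor $\kappa^2$ cannot be avoided. The objective function need not be convex.

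**Key words.** Coordinate gradient descent, linear constraints, working set, conformal realization, soliton distribution, support vector machine, error bound

## 1 Introduction

We consider the problem

$$\min_{x}\ f(x)\quad\text{s.t.}\quad x\in X\stackrel{\rm def}{=}\{x\in\Re^n\mid Ax=b,\ l\le x\le u\},\tag{1}$$

where $n\ge2$, $A\in\Re^{m\times n}$, the bounds may be infinite, and $f$ is continuously differentiable with

$$\|\nabla f(y)-\nabla f(z)\|_\infty\le L\|y-z\|_1\quad\forall y,z\in X\tag{2}$$

for some $L>0$. If $f$ is convex on $\Re^n$, we may take $L$ to be the largest coordinatewise Lipschitz constant of $\nabla f$. If $f$ is quadratic with a possibly indefinite Hessian $Q$, we may take $L=\max_{i,j}|Q_{ij}|$. In SVM training $f$ is quadratic and $A=a^T$ with $a\in\{-1,1\}^n$. We call such an $A$ the *SVM constraint*.

Decomposition methods for (1) change only the coordinates in a working set $\mathcal J$ at each iteration. In the coordinate gradient descent (CGD) method of Tseng and Yun [24, 25], the working set obeys a Gauss-Southwell-$q$ rule: it must attain a fixed fraction of the descent that a separable quadratic model predicts when all coordinates may move. Using conformal realization, they showed that for $m=1$ some pair attains the fraction $1/(n-1)$ [25, Proposition 6.1]. To find this pair they use the whole gradient, which is expensive when a single partial derivative is cheap, as with the linear kernel. A uniformly random pair needs only two partial derivatives, but its fraction is of order $1/n^2$ [16].

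In either case, order $n^2$ partial derivatives are spent per unit of predicted descent. Without the equality constraint, $n$ suffice [20]. Without the bounds, $O(n)$ suffice for the SVM constraint [15].

In this paper we ask how cheaply the Gauss-Southwell-$q$ rule can be met, in expectation, by a working set whose distribution does not depend on the gradient. It turns out that the *size* of the set must be random, with a heavy tail. We draw $\mathcal J$ uniformly given its size, with

$$\Pr(|\mathcal J|\ge s)=\frac1{s-1},\qquad s=2,\dots,n,$$

and take the best step on $\mathcal J$ that (2) can certify. Our main results are as follows.

- For the SVM constraint this rule attains the fraction $(\ln2)/n$, and so spends at most $n(\log_2n+3)$ partial derivatives per unit of predicted descent (Theorem 5.1).
- Every blind rule spends at least $n(\log_2n-2)$, and every blind rule of fixed size spends at least $\sqrt2\,n^{3/2}$ (Theorem 5.3). Lower bounds of the same orders hold for entire runs of the method (Theorem 5.4).
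- For general $A$ the same rule attains the fraction $1/(54(m+1)\kappa^2n)$, where $\kappa$ measures the imbalance of the elementary vectors of ${\rm Null}(A)$ (Theorem 5.2).

As a consequence, a method that selects its working sets with no memory and no information has iteration bounds of the same order as the greedy method of [24, 25], while reading $O(\log n)$ partial derivatives per iteration on average. For the SVM constraint this improves the derivative counts of [16, 23, 24] by a factor of order $n/\log n$. Section 5.4 gives a fuller comparison.

In our notation, $\mathcal N=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, $A_j$ is the $j$th column of $A$, $\chi_{\mathcal J}$ is the indicator vector of $\mathcal J$, and $t_+=\max\{t,0\}$. An *elementary vector* of ${\rm Null}(A)$ is a nonzero element with minimal support. Every nonnegative $d\in{\rm Null}(A)$ is a sum of nonnegative elementary vectors, called a *conformal realization* of $d$ [22, Section 10B].

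## 2 A CGD Method with Blind Working Sets

For $x\in X$ and $\mathcal J\subseteq\mathcal N$, define

$$q(x;\mathcal J)=\min_d\Big\{\nabla f(x)^Td+\frac L2\|d\|^2\ \Big|\ x+d\in X,\ {\rm supp}(d)\subseteq\mathcal J\Big\},\tag{3}$$

$$p(x;\mathcal J)=\min_d\Big\{\nabla f(x)^Td+\frac L2\|d\|_1^2\ \Big|\ x+d\in X,\ {\rm supp}(d)\subseteq\mathcal J\Big\}.\tag{4}$$

The first quantity is the predicted descent of [25] with scaling matrix $LI$. Let $d(x)$ be the minimizer in (3) for $\mathcal J=\mathcal N$. It is continuous in $x$ and vanishes exactly at the stationary points of (1).

Dividing the minimizer in (3) by $|\mathcal J|$ shows that $p(x;\mathcal J)\le q(x;\mathcal J)/|\mathcal J|$, and clearly $q(x;\mathcal J)\le p(x;\mathcal J)$. So on pairs the two quantities agree within a factor of 2. On large sets only $p$ is certain to be achieved.

**Lemma 2.1** *If $d$ attains the minimum in (4), then*

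$$f(x+d)-f(x)\le p(x;\mathcal J)\le-\frac L2\|d\|_1^2.\tag{5}$$

*Also, $q(x;\mathcal N)\le p(x;\mathcal J)$ and $q(x;\mathcal N)\le-\frac L2\|d(x)\|^2$.*

**Proof.** Integrating (2) along $d$ gives the first inequality. The objective of (4) at $\alpha d$, $0\le\alpha\le1$, is least at $\alpha=1$. Hence $\nabla f(x)^Td+L\|d\|_1^2\le0$, which gives the second. The same argument applies to (3). Finally, $\|d\|\le\|d\|_1$ gives $q(x;\mathcal N)\le p(x;\mathcal J)$. ■

No better decrease can be guaranteed from $g=\nabla f(x)$ and $L$ alone. Indeed, for any step $d$, the convex quadratic $z\mapsto g^T(z-x)+\frac L2({\rm sign}(d)^T(z-x))^2$ satisfies (2), has gradient $g$ at $x$, and changes by exactly $g^Td+\frac L2\|d\|_1^2$ under that step.

> **Blind CGD method:** Choose $x^0\in X$ and a distribution on the subsets of $\mathcal N$. For $k=0,1,\dots$:
> 1. Draw $\mathcal J^k$ from this distribution, independently of the past.
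> 2. Solve (4) with $x=x^k$ and $\mathcal J=\mathcal J^k$ to obtain $d^k$, breaking ties by a fixed measurable rule.
> 3. Set $x^{k+1}=x^k+d^k$.

Step 2 reads only $|\mathcal J^k|$ partial derivatives. For the SVM constraint it is the 1-norm steepest descent step of Ramesh et al. [18], restricted to $\mathcal J^k$, and it takes $O(|\mathcal J^k|\log|\mathcal J^k|)$ operations. Specifically, change signs so that $a=e$. Transfer mass from the coordinate with the largest partial derivative that can still decrease to the one with the smallest that can still increase. Stop when the difference of these derivatives is at most $4L$ times the total mass transferred, or when no transfer is possible.

We say that a random set $\mathcal J$ *attains the fraction* $\upsilon\in(0,1]$ if

$${\rm E}\,p(x;\mathcal J)\le\upsilon\,q(x;\mathcal N)\tag{6}$$

for every $x\in X$ and every value of $\nabla f(x)$. This is the blind counterpart of the rule [25, (9)]. We call ${\rm E}|\mathcal J|/\upsilon$ the *cost*. We propose the following distribution.

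> **Soliton rule:** Draw $U$ uniformly from $(0,1)$ and put $S=\lceil1/U\rceil$. Let $\mathcal J$ be a uniformly random subset of $\mathcal N$ of size $\min\{S,n\}$.

Here $\Pr(S=s)=1/(s(s-1))$ for $s\ge2$. These are the weights of Luby's ideal soliton distribution from coding theory [13]. Direct summation gives

$${\rm E}|\mathcal J|=1+\sum_{s=1}^{n-1}\frac1s\le\ln n+2,\qquad\Pr(i,j\in\mathcal J)=\frac2n\ \ (i\ne j),\qquad\Pr(\mathcal J=\mathcal N)=\frac1{n-1}.\tag{7}$$

## 3 Technical Preliminaries

In this section we collect the lemmas needed to prove (6) for the soliton rule.

Fix $x\in X$ and write $d=d(x)$. We call the data *normalized* if $L=1$ and $d\ge0$. This can be arranged by dividing $f$ by $L$ and reversing the signs of some variables. Neither operation affects (6), and $A$ changes only in the signs of its columns. The first lemma bounds $p$ by means of a conformal realization.

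**Lemma 3.1** *Let the data be normalized.*

**(a)** *There is a $c\in\Re^n$ such that $c^Tw=-\nabla f(x)^Tw$ for all $w\in{\rm Null}(A)$, and $c_j\ge d_j$ for all $j\in{\rm supp}(d)$. In particular, $-q(x;\mathcal N)=c^Td-\frac12\|d\|^2$.*

**(b)** *Let $v^1,\dots,v^r\in{\rm Null}(A)$ be nonzero, nonnegative and supported in $\mathcal J$, with $\sum_tv^t\le d$. Define the slopes $\sigma_t=c^Tv^t/\|v^t\|_1$, and let $M(\sigma)=\sum_{t:\sigma_t>\sigma}\|v^t\|_1$. Then*

$$-p(x;\mathcal J)\ge\int_0^\infty\min\{\sigma,M(\sigma)\}\,d\sigma.$$

**Proof.** (a) Let $y$ be a Lagrange multiplier for the constraint $Ad=0$ in (3) with $\mathcal J=\mathcal N$, and put $c=-\nabla f(x)-A^Ty$. Then $d_j$ minimizes $-c_jt+t^2/2$ over $[l_j-x_j,u_j-x_j]$. This interval contains 0, so $d_j>0$ implies $c_j\ge d_j$.

(b) Order the vectors so that $\sigma_1\ge\dots\ge\sigma_r$, and let $z_t=\sum_{i\le t}\|v^i\|_1$. For $z_{t-1}<z\le z_t$, put $\bar\sigma(z)=\sigma_t$ and

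$$w(z)=v^1+\dots+v^{t-1}+(z-z_{t-1})\,v^t/\|v^t\|_1.$$

Since $0\le w(z)\le d$ and $Aw(z)=0$, the vector $w(z)$ is feasible in (4). Also $\|w(z)\|_1=z$, so

$$-p(x;\mathcal J)\ge c^Tw(z)-\frac{z^2}2=\int_0^z(\bar\sigma(\zeta)-\zeta)\,d\zeta.$$

The integrand is decreasing. Hence the supremum over $z$ is the area of $\{(\zeta,\sigma)\mid0<\zeta\le z_r,\ \zeta<\sigma<\bar\sigma(\zeta)\}$. The section of this region at height $\sigma$ has length $\min\{\sigma,M(\sigma)\}$. ■

The next lemma is a form of Hoeffding's comparison between sampling with and without replacement [10].

**Lemma 3.2** *Let $\phi$ be concave on $\Re^n_+$ and let $s\le n$. Let $\mathcal J$ be a uniformly random $s$-element subset of $\mathcal N$, and let $\nu_j$ count the occurrences of $j$ in $s$ independent uniform draws from $\mathcal N$. Then ${\rm E}\phi(\chi_{\mathcal J})\ge{\rm E}\phi(\nu)$.*

**Proof.** Generate $\mathcal J$ by enlarging ${\rm supp}(\nu)$ uniformly at random to $s$ elements. By symmetry, $\mathcal J$ is uniform and ${\rm E}[\nu\mid\mathcal J]=\chi_{\mathcal J}$. Apply Jensen's inequality. ■

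For $\alpha,\beta\ge0$, define

$$h(\alpha,\beta)=(\alpha+\beta)\log_2(\alpha+\beta)-\alpha\log_2\alpha-\beta\log_2\beta.$$

This equals $(\alpha+\beta)H(\alpha/(\alpha+\beta))$, where $H$ is the binary entropy. Thus $h$ is concave and positively homogeneous, hence superadditive, and it is nondecreasing in each argument. Moreover,

$$\frac{4\alpha\beta}{\alpha+\beta}\le h(\alpha,\beta)\le\alpha+\beta,\qquad\int_0^\infty(1-e^{-\alpha t})(1-e^{-\beta t})\frac{dt}{t^2}=h(\alpha,\beta)\ln2.\tag{8}$$

The lower bound holds because $1-H(\frac{1+z}2)=\sum_{k\ge1}z^{2k}/(2k(2k-1)\ln2)\le z^2$. The integral is verified by differentiating in $\alpha$.

The following lemma links $h$ to the soliton rule.

**Lemma 3.3** *Let $\mathcal I_+,\mathcal I_-\subseteq\mathcal N$ be disjoint, and let $\beta_j\ge0$ satisfy $\sum_{\mathcal I_+}\beta_j=\sum_{\mathcal I_-}\beta_j$. Put $\alpha_\pm=\sum_{j\in\mathcal I_\pm}\min\{1,\beta_j\}$. Under the soliton rule,*

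$${\rm E}\min\Big\{1,\sum_{j\in\mathcal J\cap\mathcal I_+}\beta_j,\sum_{j\in\mathcal J\cap\mathcal I_-}\beta_j\Big\}\ge\frac{\ln2}n\,h(\alpha_+,\alpha_-).$$

**Proof.** Let $B=\sum_{\mathcal I_+}\beta_j$, which we may assume positive. Define the concave function

$$\phi(\nu)=\min\Big\{1,\sum_{\mathcal I_+}\nu_j\beta_j,\sum_{\mathcal I_-}\nu_j\beta_j\Big\}.$$

Case (i) $B\le1$: Then $h(\alpha_+,\alpha_-)=2B$. Also, $\phi(\chi_{\mathcal J})$ is at least the product of the two sums divided by $B$. By (7), the latter has expectation $2B/n$, which suffices.

Case (ii) $B>1$: Let $\nu$ count $S$ independent uniform draws from $\mathcal N$. Then ${\rm E}[\phi(\chi_{\mathcal J})\mid S]\ge{\rm E}[\phi(\nu)\mid S]$. For $S\le n$ this is Lemma 3.2, and for $S>n$ it holds because $\phi(\chi_{\mathcal N})=1$.

Mark each draw of an index $j\in\mathcal I_+\cup\mathcal I_-$ independently with probability $\min\{1,\beta_j\}$. Let $\mathcal E$ be the event that both $\mathcal I_+$ and $\mathcal I_-$ receive a marked draw. The union bound gives $\Pr(\mathcal E\mid\nu)\le\phi(\nu)$. By inclusion-exclusion,

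$$\Pr(\mathcal E)={\rm E}\Big[1-\Big(1-\frac{\alpha_+}n\Big)^S-\Big(1-\frac{\alpha_-}n\Big)^S+\Big(1-\frac{\alpha_++\alpha_-}n\Big)^S\Big].$$

Since ${\rm E}(1-t)^S=1-t+t\ln t$ for $0\le t\le1$, this equals $h(\alpha_+/n,\alpha_-/n)\ln2$. ■

The next estimate allows us to truncate the arguments of $h$ without losing the sharp constant.

**Lemma 3.4** *For any $\xi,\eta>0$ and $\Lambda\ge0$,*

$$\int_0^\Lambda h\Big(\min\Big\{1,\frac\lambda{4\xi}\Big\},\min\Big\{1,\frac\lambda{4\eta}\Big\}\Big)d\lambda\ \ge\ \Lambda-\frac{\xi+\eta}2.$$

**Proof.** By symmetry assume $r=\eta/\xi\le1$. Put $t=\lambda/(4\xi)$ and $W(t)=h(\min\{1,t\},\min\{1,t/r\})$. It suffices to show that

$$I\stackrel{\rm def}{=}\int_0^\infty(1-W(t))_+\,dt\le\frac{1+r}8.$$

The function $W$ is concave and nondecreasing, with $W(0)=0$. So $(1-W)_+$ is convex and nonincreasing, and the trapezoidal rule overestimates its integral. We use the values

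$$h(0.1,1)>0.48,\qquad h(0.2,1)>0.77,\qquad h(0.3,1)>1.$$

Case (i) $r\ge0.2$: Let $t_0=(1+r)/4$. If $r\ge1/3$, then $t_0\le r$, and (8) gives $W(t_0)\ge4t_0/(1+r)=1$. If $r<1/3$, then $t_0>r$ and $t_0\ge0.3$, so $W(t_0)\ge h(0.3,1)>1$. In both cases $I\le t_0/2=(1+r)/8$.

Case (ii) $0.1\le r<0.2$: The nodes $0,0.2,0.3$ give $I\le0.1(1.23)+0.05(0.23)=0.1345<1.1/8$.

Case (iii) $r<0.1$: The nodes $0,0.1,0.2,0.3$ give $I\le0.1(0.5+0.52+0.23)=1/8$. ■

The last lemma replaces Lemma 3.3 when $A$ is general. Its proof applies the sampling argument of [2, 5, 9] to sublevel sets taken at random heights.

**Lemma 3.5** *Let $\psi_1,\dots,\psi_n:\Re^m\to[0,\infty)$ be convex, with $\sum_j\min\{1,\psi_j(y)\}\ge R>0$ for all $y$. If $\mathcal J$ is a uniformly random $s$-element subset of $\mathcal N$, then*

$${\rm E}\min\Big\{1,\ \inf_y\sum_{j\in\mathcal J}\psi_j(y)\Big\}\ge1-\frac{(m+1)n}{(s+1)R}.$$

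**Proof.** For $i=1,\dots,s+1$, draw $j_i\in\mathcal N$ and $\xi_i\in[0,1]$ uniformly and independently. Let $K_i=\{y\mid\psi_{j_i}(y)\le\xi_i\}$, a closed convex set. Call $i$ *essential* if $\bigcap_{k\ne i}K_k$ is nonempty and its least-norm point $y^i$ lies outside $K_i$.

At most $m+1$ indices are essential. Otherwise, Radon's theorem splits $m+2$ of the points $y^i$ into two groups whose convex hulls share a point $y$. Each $K_k$ contains one of the two groups, and hence contains $y$. Uniqueness of least-norm points then gives $\|y\|>\|y^i\|$ for all these $i$. This is impossible for a convex combination of the $y^i$.

By symmetry, $s+1$ is essential with probability at most $(m+1)/(s+1)$. On the other hand, any fixed $y$ lies outside $K_{s+1}$ with probability at least $R/n$. Therefore

$$\Pr(K_1\cap\dots\cap K_s\ne\emptyset)\le\frac{(m+1)n}{(s+1)R}.$$

Now condition on $j_1,\dots,j_s$. For any $y$, the probability that $y\notin K_1\cap\dots\cap K_s$ is at most $\sum_{i\le s}\psi_{j_i}(y)$. So the intersection is empty with probability at most $\phi(\nu)=\min\{1,\inf_y\sum_j\nu_j\psi_j(y)\}$, where $\nu$ counts $j_1,\dots,j_s$. Since $\phi$ is concave, Lemma 3.2 completes the proof. ■

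## 4 Convergence Analysis

In this section we record what (6) implies, adapting standard arguments [14, 20, 25]. We assume $f^*=\inf_Xf>-\infty$, write $\Delta(x)=f(x)-f^*$, and denote the set of stationary points by $\bar X$.

**Theorem 4.1** *Let $\{x^k\}$ be generated by the blind CGD method with a distribution satisfying (6). Then $\{f(x^k)\}$ is nonincreasing and the following hold.*

**(a)** *$\sum_k{\rm E}\|L\,d(x^k)\|^2\le2L\Delta(x^0)/\upsilon$. With probability one, every cluster point of $\{x^k\}$ is stationary.*

**(b)** *If $f$ is convex and ${\rm dist}(x,\bar X)\le r_0$ for all $x\in X$ with $f(x)\le f(x^0)$, then ${\rm E}\Delta(x^k)\le2B/(\upsilon k)$ for $k\ge1$, where $B=\max\{Lr_0^2,\Delta(x^0)\}$.*

**(c)** *If $f$ is convex and $\Delta(x)\ge\frac\mu2{\rm dist}(x,\bar X)^2$ on the same set, with $0<\mu\le L$, then ${\rm E}\Delta(x^k)\le(1-\upsilon\mu/(4L))^k\Delta(x^0)$.*

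**Proof.** By (5) and (6),

$${\rm E}[f(x^{k+1})\mid x^0,\dots,x^k]\le f(x^k)+\upsilon\,q(x^k;\mathcal N).\tag{9}$$

(a) Summing (9) gives $\sum_k{\rm E}|q(x^k;\mathcal N)|\le\Delta(x^0)/\upsilon$. Lemma 2.1 then gives the stated bound, and $q(x^k;\mathcal N)\to0$ and $d(x^k)\to0$ with probability one. The claim on cluster points follows from the continuity of $d(\cdot)$.

(b), (c) Moving a fraction $\alpha\in[0,1]$ of the way to a nearest minimizer shows that

$$q(x;\mathcal N)\le-\alpha\Delta(x)+\frac L2\alpha^2{\rm dist}(x,\bar X)^2.$$

For (b), take $\alpha=\Delta(x)/B$. By (9) and Jensen's inequality, $\varepsilon_k={\rm E}\Delta(x^k)$ satisfies $\varepsilon_{k+1}\le\varepsilon_k-\upsilon\varepsilon_k^2/(2B)$. So $1/\varepsilon_k$ grows by at least $\upsilon/(2B)$ per iteration. For (c), take $\alpha=\mu/(2L)$, which gives $q(x;\mathcal N)\le-\mu\Delta(x)/(4L)$. ■

For a linear rate without convexity we use the conditions of Luo and Tseng [14].

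**Assumption 1** *$\bar X\ne\emptyset$, and there exist $\tau,\epsilon,\rho>0$ such that:*

**(a)** *${\rm dist}(x,\bar X)\le\tau\|d(x)\|$ for all $x\in X$ with $f(x)\le f(x^0)$ and $\|d(x)\|\le\epsilon$;*

**(b)** *stationary points with different $f$-values are at distance at least $\rho$.*

Assumption 1 holds for every quadratic $f$ with $\bar X\neq\emptyset$; see [25, Section 5], and [25, Lemma 3.1] for the change of scaling from $I$ to $LI$. It thus covers SVM training with an indefinite kernel. Let $\omega\ge0$ be such that $f+\frac\omega2\|\cdot\|^2$ is convex on $X$. By (2), $\omega=nL$ always qualifies.

**Theorem 4.2** *In the setting of Theorem 4.1, let Assumption 1 hold, and put $C_1=1+\tau^2(1+\omega/L)$. With probability one, $\{x^k\}$ converges to some $\bar x\in\bar X$ and*

$$\limsup_{k\to\infty}\,(f(x^k)-f(\bar x))^{1/k}\le1-\upsilon/C_1.$$

**Proof.** With probability one, $q(x^k;\mathcal N)\to0$, $d(x^k)\to0$ and, by (5), $x^{k+1}-x^k\to0$. Let $\bar x^k$ be a point of $\bar X$ nearest to $x^k$. By Assumption 1, $x^k-\bar x^k\to0$, and $f(\bar x^k)$ is eventually equal to a constant $\bar f$. For large $k$, the stationarity of $\bar x^k$, the definition (3) and Lemma 2.1 give

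$$\begin{aligned}-\frac\omega2\|x^k-\bar x^k\|^2\le f(x^k)-\bar f&\le\nabla f(x^k)^T(x^k-\bar x^k)+\frac\omega2\|x^k-\bar x^k\|^2\\&\le-q(x^k;\mathcal N)+\frac{L+\omega}2\|x^k-\bar x^k\|^2\le-C_1q(x^k;\mathcal N).\end{aligned}$$

Thus $f(x^k)\downarrow\bar f$, and for some $k_0$,

$$0\le f(x^k)-\bar f\le-C_1q(x^k;\mathcal N)\tag{10}$$

for all $k\ge k_0$.

By Assumption 1(b), the pair $(\bar f,k_0)$ has only countably many possible values. Fix one. For $k\ge k_0$, let $Y_k=f(x^k)-\bar f$ if (10) holds at all of $k_0,\dots,k$, and let $Y_k=0$ otherwise.

If $Y_k=0$, then $Y_{k+1}=0$. If $Y_k>0$, then $\theta_k=p(x^k;\mathcal J^k)/(C_1q(x^k;\mathcal N))$ lies in $[0,1]$, and (5) and (10) give

$$Y_{k+1}\le(Y_k+p(x^k;\mathcal J^k))_+\le(1-\theta_k)Y_k.$$

By (6), ${\rm E}Y_{k+1}\le(1-\upsilon/C_1){\rm E}Y_k$. Markov's inequality and the Borel-Cantelli lemma yield $\limsup Y_k^{1/k}\le1-\upsilon/C_1$ with probability one. This holds simultaneously for all the countably many pairs, which proves the rate. By (5), $\|x^{k+1}-x^k\|$ then decays geometrically, so $\{x^k\}$ converges. Its limit is stationary by Theorem 4.1(a). ■

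## 5 Working Set Selection

We now prove (6) for the soliton rule, show that its cost is optimal, and compare it with earlier rules.

### 5.1 The SVM constraint

**Theorem 5.1** *If $A=a^T$ with $a\in\{-1,1\}^n$, then the soliton rule satisfies*

$${\rm E}\,p(x;\mathcal J)\le\frac{\ln2}n\,q(x;\mathcal N)\quad\forall x\in X.$$

*Its cost is at most $n(\log_2n+3)$.*

**Proof.** Normalize the data, assume $d\ne0$, and take $c$ from Lemma 3.1. Let $\mathcal I_\pm=\{j\in{\rm supp}(d)\mid a_j=\pm1\}$. Since $a^Td=0$, the sums of $d_j$ over $\mathcal I_+$ and over $\mathcal I_-$ have a common value $Z$.

List each of $\mathcal I_+$ and $\mathcal I_-$ in order of nonincreasing $c_j$. For each list, lay half-open intervals of lengths $d_j$ end to end on $[0,Z)$. Let $i(z)\in\mathcal I_+$ and $j(z)\in\mathcal I_-$ be the indices whose intervals contain $z$, and put

$$\bar\sigma(z)=(c_{i(z)}+c_{j(z)})/2.$$

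A maximal interval of length $\delta$ on which $(i(z),j(z))=(i,j)$ defines the elementary vector $\delta\chi_{\{i,j\}}$, whose slope is $(c_i+c_j)/2$. These vectors form the conformal realization of [25, Section 6.1], taken in sorted order.

Fix $\sigma>0$. The set $\{z\mid\bar\sigma(z)>\sigma\}$ is an interval $[0,Z_\sigma)$. Let $\delta_j\le d_j$ be the length of the part of the interval of $j$ that lies in $[0,Z_\sigma)$. The $\delta_j$ sum to $Z_\sigma$ over each list, and the indices with $\delta_j>0$ come first in each list. Moreover,

$$c_i+c_j>2\sigma\quad\text{whenever }i\in\mathcal I_+,\ j\in\mathcal I_-,\ \delta_i>0,\ \delta_j>0,\tag{11}$$

as is seen by comparing with $i(z)$ and $j(z)$ for $z$ just below $Z_\sigma$.

Now delete from both lists the indices outside $\mathcal J$, and repeat the construction until the shorter list is exhausted. The resulting elementary vectors do not depend on $\sigma$, and they satisfy the hypotheses of Lemma 3.1(b). By (11), they have

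$$M(\sigma)\ge2\min\Big\{\sum_{j\in\mathcal J\cap\mathcal I_+}\delta_j,\ \sum_{j\in\mathcal J\cap\mathcal I_-}\delta_j\Big\}.$$

Lemma 3.3 with $\beta_j=2\delta_j/\sigma$ therefore gives

$${\rm E}\min\{\sigma,M(\sigma)\}\ge\frac{\ln2}n\,h(\sigma\alpha_+,\sigma\alpha_-),\qquad\text{where }\ \sigma\alpha_\pm=\sum_{j\in\mathcal I_\pm}\min\{\sigma,2\delta_j\}.$$

Since $\delta_j\le d_j$, we have $\min\{\sigma,2\delta_j\}\ge2\delta_j\min\{1,\sigma/(2d_j)\}$. Hence

$$\sigma\alpha_+\ge2\int_0^{Z_\sigma}\min\Big\{1,\frac\sigma{2d_{i(z)}}\Big\}dz,$$

and similarly for $\sigma\alpha_-$ with $j(z)$. As $h$ is nondecreasing, homogeneous and superadditive,

$${\rm E}\min\{\sigma,M(\sigma)\}\ge\frac{2\ln2}n\int_0^{Z_\sigma}h\Big(\min\Big\{1,\frac\sigma{2d_{i(z)}}\Big\},\min\Big\{1,\frac\sigma{2d_{j(z)}}\Big\}\Big)dz.$$

Integrate over $\sigma>0$, exchange the two integrals, and substitute $\lambda=2\sigma$. For fixed $z$, the variable $\lambda$ ranges over $(0,c_{i(z)}+c_{j(z)})$. Lemmas 3.1(b) and 3.4 then yield

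$$-{\rm E}\,p(x;\mathcal J)\ge\frac{\ln2}n\int_0^Z\Big(c_{i(z)}+c_{j(z)}-\frac{d_{i(z)}+d_{j(z)}}2\Big)dz=\frac{\ln2}n\Big(c^Td-\frac12\|d\|^2\Big).$$

By Lemma 3.1(a), this is the desired inequality. The bound on the cost follows from (7) and $2/\ln2<3$. ■

For the linear kernel, $Q=G^TG$ for a data matrix $G$ with ${\rm nnz}(G)$ nonzero entries. If $Gx$ is maintained, then reading or updating coordinate $j$ involves only column $j$. So $n$ iterations take $O({\rm nnz}(G)\log n+n\log^2n)$ operations in expectation.

### 5.2 General linear constraints

Define

$$\kappa=\max\{\|v\|_1/|v_j|\ :\ v\text{ is an elementary vector of }{\rm Null}(A),\ v_j\ne0\},$$

with $\kappa=1$ if ${\rm Null}(A)=\{0\}$. This is a 1-norm version of the circuit imbalance measure [8]. For the SVM constraint, and for the two constraints of $\nu$-SVM, $\kappa\le2$. For totally unimodular $A$, $\kappa\le m+1$.

**Theorem 5.2** *For any $A$, the soliton rule satisfies (6) with*

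$$\upsilon=\frac1n\max\Big\{\frac1{54(m+1)\kappa^2},\ \frac1{n-1}\Big\}.$$

**Proof.** The second bound follows from $\Pr(\mathcal J=\mathcal N)=1/(n-1)$ and $p(x;\mathcal N)\le q(x;\mathcal N)/n$.

For the first, normalize the data and assume $d\ne0$. Let $d=\sum_tv^t$ be a conformal realization, with slopes $\sigma_t$ as in Lemma 3.1. If $v^t_j>0$, then $\|v^t\|_1\le\kappa v_j^t$ and $\sigma_t\ge c_jv^t_j/\|v^t\|_1\ge d_j/\kappa$. Hence

$$\sum_{t:\,v^t_j>0}\frac{\|v^t\|_1}{\sigma_t}\le\kappa^2\quad\forall j.\tag{12}$$

Put $R(\sigma)=\kappa^{-2}\sum_{t:\sigma_t>\sigma}\|v^t\|_1/\sigma_t$. Then

$$\int_0^\infty\sigma R(\sigma)\,d\sigma=\frac{c^Td}{2\kappa^2}\ge\frac{-q(x;\mathcal N)}{2\kappa^2}.\tag{13}$$

We split $(0,\infty)$ into $\Sigma_1=\{\sigma\mid R(\sigma)<3(m+1)\}$ and its complement $\Sigma_2$.

*The set $\Sigma_1$.* The realization of $d$ has $M(\sigma)\ge\sigma R(\sigma)$. So $\min\{\sigma,M(\sigma)\}\ge\sigma R(\sigma)/(3(m+1))$ on $\Sigma_1$. Applying Lemma 3.1(b) on the event $\mathcal J=\mathcal N$ gives

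$$\int_{\Sigma_1}\sigma R(\sigma)\,d\sigma\le-3(m+1)n\,{\rm E}\,p(x;\mathcal J).\tag{14}$$

*The set $\Sigma_2$.* Fix $\sigma\in\Sigma_2$. Write $R=R(\sigma)$, $\theta=\kappa^2\sigma^2/2$, and

$$\psi_j(y)=d_j\,(c_j-\sigma/2-A_j^Ty)_+/\theta.$$

By linear programming duality, for any $\mathcal J$,

$$V(\mathcal J)\stackrel{\rm def}{=}\max\Big\{c^Tw-\frac\sigma2\|w\|_1\ \Big|\ Aw=0,\ 0\le w\le d,\ {\rm supp}(w)\subseteq\mathcal J\Big\}=\theta\min_y\sum_{j\in\mathcal J}\psi_j(y).$$

We verify the hypothesis of Lemma 3.5. Given $y$, let $\mathcal T=\{j\mid\psi_j(y)\ge1\}$. Let $w$ be the sum of $(\sigma/\sigma_t)v^t$ over those $t$ with $\sigma_t>\sigma$ and ${\rm supp}(v^t)\cap\mathcal T=\emptyset$. Then $0\le w\le d$ and $c^Tw\ge\sigma\|w\|_1$, while (12) gives $\|w\|_1\ge\sigma\kappa^2(R-|\mathcal T|)$. Thus

$$\sum_{j\notin\mathcal T}\psi_j(y)\ge V(\mathcal N\setminus\mathcal T)/\theta\ge R-|\mathcal T|,$$

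that is, $\sum_j\min\{1,\psi_j(y)\}\ge R$. In particular $R\le n$.

Let $s_0=\lceil3(m+1)n/R\rceil$, so that $3\le s_0\le n$. Conditional on $|\mathcal J|\ge s_0$, Lemma 3.5 shows that $\min\{1,V(\mathcal J)/\theta\}$ has mean at least $2/3$. It is therefore at least $1/3$ with conditional probability at least $1/2$.

When this happens, $V(\mathcal J)\ge\sigma^2/6$, and we claim that $-p(x;\mathcal J)\ge\sigma^2/8$. Let $w$ attain $V(\mathcal J)$. If $\|w\|_1\le\sigma$, then $c^Tw-\frac12\|w\|_1^2\ge V(\mathcal J)$. Otherwise scale $w$ down to 1-norm $\sigma/2$. Since $c^Tw\ge\frac\sigma2\|w\|_1$, the scaled vector has $c^Tw-\frac12\|w\|_1^2\ge\sigma^2/4-\sigma^2/8$. This proves the claim. Consequently

$$\Pr\big(-p(x;\mathcal J)\ge\sigma^2/8\big)\ge\frac1{2(s_0-1)}\ge\frac{R(\sigma)}{6(m+1)n}.$$

Since $-{\rm E}\,p(x;\mathcal J)=\int_0^\infty\frac\sigma4\Pr(-p(x;\mathcal J)\ge\sigma^2/8)\,d\sigma$, we obtain

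$$\int_{\Sigma_2}\sigma R(\sigma)\,d\sigma\le-24(m+1)n\,{\rm E}\,p(x;\mathcal J).$$

Adding (14) and using (13) completes the proof. ■

### 5.3 Optimality of the soliton rule

Throughout this subsection $n$ is even and $L=1$. In the next two theorems,

$$X=\{x\mid a^Tx=0,\ 0\le x\le e\},$$

where $a$ has $n/2$ entries equal to $1$ and $n/2$ equal to $-1$. The first theorem uses (6) at a single point, so it also covers distributions that depend on the current iterate.

**Theorem 5.3** *If a random set $\mathcal J$ satisfies (6) at $x=0$ for every value of $\nabla f(0)$, then*

$$\frac{{\rm E}|\mathcal J|}\upsilon\ge n(\log_2n-2),\qquad\upsilon\le\frac1n,\qquad{\rm E}|\mathcal J|^2\ge2\upsilon n^2.$$

*In particular, if $|\mathcal J|$ is constant, then the cost is at least $\sqrt2\,n^{3/2}$.*

**Proof.** For $\mathcal T\subseteq\mathcal N$, let $\nabla f(0)=g$, where

$$g_j=-\tfrac12\ \ (j\in\mathcal T),\qquad g_j=1\ \ (j\notin\mathcal T).\tag{15}$$

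Let $k_\pm$ count the $j\in\mathcal T$ with $a_j=\pm1$. Put $k=k_++k_-$ and $F=k_+k_-/k$, with $F=0$ if $k=0$. The step with $d_j=k_\mp/k$ for $j\in\mathcal T$, $a_j=\pm1$, and $d_j=0$ elsewhere is feasible. It shows that $q(0;\mathcal N)\le-F/2$.

Every feasible step $d$ is nonnegative, so $g^Td\ge-\frac12\|d\|_1$ and $p(0;\mathcal J)\ge-1/8$. Half of the mass of $d$ lies on each sign of $a$. Hence $p(0;\mathcal J)=0$ unless $\mathcal J\cap\mathcal T$ contains indices of both signs. Thus (6) implies

$$\Pr(\mathcal J\cap\mathcal T\text{ contains both signs})\ge4\upsilon F.\tag{16}$$

Taking $\mathcal T=\mathcal N$ gives $\upsilon\le1/n$. Let $s_\pm$ count the $j\in\mathcal J$ with $a_j=\pm1$. Summing (16) over the $n^2/4$ pairs $\mathcal T$ with opposite signs gives ${\rm E}[s_+s_-]\ge\upsilon n^2/2$, so ${\rm E}|\mathcal J|^2\ge2\upsilon n^2$. For a constant size $s$, these two bounds give $(s/\upsilon)^2\ge2n^3$.

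Now let $\mathcal T$ contain each index independently with probability $\alpha$. Given $k\ge1$, we have $4F=k-(k_+-k_-)^2/k$. Also ${\rm E}[(k_+-k_-)^2\mid k]\le k$, because signs sampled without replacement from $a$ have mean zero and are negatively correlated. Hence

$$4\,{\rm E}F\ge\alpha n-1.\tag{17}$$

Take $\alpha=1-e^{-t}\ge t-t^2/2$ and average (16) over $\mathcal T$. This gives

$${\rm E}\big[(1-e^{-ts_+})(1-e^{-ts_-})\big]\ge\upsilon\,(nt-nt^2/2-1).$$

Divide by $t^2$ and integrate over $[1/n,2]$. By (8), the left side is at most ${\rm E}|\mathcal J|\ln2$. The right side equals $\upsilon(n\ln(2n)-2n+1)$. Since $1-2/\ln2>-2$, the first bound follows. ■

By Theorems 5.1 and 5.3, the least cost of a blind rule is $n\log_2n+O(n)$. The next theorem shows that the obstruction persists over a whole run, even when the Hessian is the identity.

**Theorem 5.4** *Let $\mathcal J^0,\dots,\mathcal J^{K-1}$ have any joint distribution that does not depend on $f$. Suppose that Steps 2 and 3 of the method, started at $x^0=0$, give ${\rm E}\Delta(x^K)\le\Delta(x^0)/2$ for every $f(x)=\frac12\|x\|^2+g^Tx$. Then*

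$$\sum_{k<K}{\rm E}|\mathcal J^k|\ge n(\ln n-1)/6.$$

*If all the sets have size $s$, then $K\ge\max\{(n-1)/4,\ n^2/(8s^2)\}$, so that $Ks\ge n\sqrt{n-1}/6$. The soliton rule meets the hypothesis with $K=n$ and $\sum_{k<K}{\rm E}|\mathcal J^k|\le n(\ln n+2)$.*

**Proof.** For these functions $q(x;\mathcal N)=-\Delta(x)$. The last assertion thus follows from (7), (9), Theorem 5.1 and $(1-(\ln2)/n)^n\le1/2$.

Take $g$ from (15), so that $\Delta(x^0)\ge F/2$. On $X$, the partial derivatives indexed by $\mathcal T$ lie in $[-\frac12,\frac12]$.

We claim that the coordinates outside $\mathcal T$ remain zero. Suppose they are zero at $x$, and a minimizer $d$ in (4) has $d_j>0$ for some $j\notin\mathcal T$. Choose $i$ such that $a_id_i$ and $a_jd_j$ have opposite signs, and move $d_i$ and $d_j$ toward zero by a small $\varepsilon>0$. This preserves feasibility, reduces $\|d\|_1$, and reduces the linear term by at least $\varepsilon/2$. This contradiction proves the claim.

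Hence iteration $k$ moves only if $|\mathcal J^k\cap\mathcal T|\ge2$. By (5), $\|d^k\|_1^2\le-\nabla f(x^k)^Td^k\le\frac12\|d^k\|_1$. So, by convexity, an iteration decreases $f$ by at most $1/4$. The hypothesis therefore forces $\sum_k\Pr(|\mathcal J^k\cap\mathcal T|\ge2)\ge F$. Averaging over $\mathcal T$ as in (17), we obtain

$$\sum_{k<K}{\rm E}\min\{1,\alpha^2|\mathcal J^k|^2/2\}\ge(\alpha n-1)/4\qquad\forall\alpha\in(0,1].$$

The choices $\alpha=1$ and $\alpha=2/n$ give the bounds for size $s$. Dividing by $\alpha^2$ and integrating over $[1/n,1]$ gives $\sqrt2\sum_k{\rm E}|\mathcal J^k|\ge n(\ln n-1)/4$. ■

Finally, Theorem 5.2 gives cost $O(n\min\{\kappa^2,n\}\log n)$ for fixed $m$. Apart from the logarithm, this dependence on $\kappa$ is necessary already for $m=1$.

**Proposition 5.1** *Let $X=\{x\ge0\mid a^Tx=0\}$, where $a_j=\gamma\ge1$ for $j\le n/2$ and $a_j=-1$ otherwise, so that $\kappa=\gamma+1$. Every random set satisfying (6) has cost at least $\frac n6\min\{\gamma^2,n\}$.*

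**Proof.** Some $i\le n/2$ has $\Pr(i\in\mathcal J)\le2{\rm E}|\mathcal J|/n$. Let $\nabla f(0)$ have $i$th entry $-\gamma$ and all other entries zero. Every feasible step has $\|d\|_1\ge\gamma d_i$. So $p(0;\mathcal J)\ge-1/2$, and $p(0;\mathcal J)=0$ if $i\notin\mathcal J$.

Taking $d_i=z/\gamma$ and $d_j=2z/n$ for $j>n/2$, and optimizing over $z\ge0$, gives $q(0;\mathcal N)\le-\frac12(\gamma^{-2}+2/n)^{-1}$. Hence $\upsilon\le(2{\rm E}|\mathcal J|/n)(\gamma^{-2}+2/n)$, which gives the claim. ■

### 5.4 Comparison with other rules

The rules of List and Simon [12] and Tseng and Yun [24, 25] are insensitive to the scaling of $A$, but they read the whole gradient. So does the method of Ramesh et al. [18], which solves (4) with $\mathcal J=\mathcal N$ and has a dimension-free rate under a growth condition in the 1-norm. In the measure (6), Theorem 5.3 shows that even $\mathcal J=\mathcal N$ guarantees only $\upsilon=1/n$. For the SVM constraint, the soliton rule retains 69% of this guarantee.

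Necoara and Patrascu [16] proved that uniformly random pairs reach accuracy $\varepsilon$ in $O(n^2Lr_0^2/\varepsilon)$ iterations for convex $f$ and $m=1$. Their extension to random $(m+1)$-tuples has $n^{m+1}$ in place of $n^2$. Linear rates with the factor $n^2$ are given in [16, 23], and nonconvex $f$ is treated in [17]. Reddi et al. [19] avoid the exponential dependence on $m$ when there are no bounds or when the constraint is a sum of blocks. Theorem 5.4 shows that the factor $n^2$ is real for blind sets of bounded size. Theorems 5.1 and 5.2 reduce the factor in the iteration count to $O(n)$ and $O(m\kappa^2n)$, respectively.

Chiu, Lin and Lin [3] found that two-variable coordinate descent for linear SVM becomes much less efficient when the equality constraint is present. Chou, Lin and Lin [4] studied two-level schemes, including greedy selection within a cheaply chosen block. Cristofari [6] avoids the full gradient by pairing every coordinate with one that is far from its bounds, which presupposes that such a coordinate exists. Primal-dual coordinate methods such as [1] also avoid it, but they require convexity and their iterates are not feasible.

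Random block sizes were analyzed by Richtárik and Takáč [21] for problems without coupling constraints. In their bounds a constant size is best for a given mean. With a coupling constraint and bounds the situation is reversed: by Theorem 5.3, a fraction of order $1/n$ forces ${\rm E}|\mathcal J|^2=\Omega(n)$. Heavy-tailed sizes have been used for other purposes in evolutionary algorithms [7], and batch sizes with tail $1/s$ and logarithmic mean appear in multilevel gradient estimators [11]. We know of no earlier use of them for working set selection.

## 6 Conclusions and Extensions

We have shown that the Gauss-Southwell-$q$ rule can be met in expectation without looking at the gradient. For the SVM constraint the least possible cost is $n\log_2n+O(n)$, and the soliton rule attains it.

Theorems 5.1 and 5.2 remain true when a separable proper closed convex function $P$ is added to $f$, with $P(x+d)-P(x)$ added to the objectives of (3) and (4). To see this, let $d$ be the minimizer in (3) for $\mathcal J=\mathcal N$. Restrict coordinate $j$ to the segment from $x_j$ to $x_j+d_j$, and replace $P_j$ by its chord on that segment. The result is an instance of (3) and (4) with bounds only. It has the same value $q(x;\mathcal N)$, and no value $p(x;\mathcal J)$ has decreased.

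Several questions remain. We do not know whether the factor $m+1$ in Theorem 5.2 can be reduced. Our lower bounds concern blind sets and the step certified by (2), so they do not cover methods that remember earlier derivatives or use more curvature information. We have also not tested the method numerically. A saving can be expected only when one partial derivative is much cheaper than an update of the whole gradient, as in linear SVM with a bias term.
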